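# A Short Proof of the Sampling Theorem for Feasible k–Median Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local search for k–Median is faster when it considers only a few candidate centers. O'Callaghan, Mishra, Meyerson, Guha and Motwani proved that if every optimal cluster holds at least a fraction $p$ of the data, then with probability at least $1-\delta$ a uniform sample of $\frac8p\log\frac{2k}{\delta}$ points contains a 3-approximate set of medians. We give a one-paragraph proof that uses no Chernoff bound and no conditioning, and that needs only $\frac2p\ln\frac k\delta$ points. Under the same assumption, the argument gives the factor $15/7$ at the original sample size, and it also covers squared Euclidean distance. We then examine the $5c$ guarantee that their paper quotes for its streaming algorithm with a $c$-approximate subroutine. This guarantee fails for large $c$: over all metric spaces, with unrestricted centers, the worst-case ratio is exactly $c^2+2c$.

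## 1 Introduction

A data stream that does not fit in memory can be clustered one piece at a time. The algorithm STREAM of O'Callaghan et al. [11] clusters each chunk as it arrives, keeps the weighted centers, and then clusters those centers. Its subroutine, LOCALSEARCH, is called on every chunk and must therefore be fast. It saves time by trying to open centers only at a small random set of *feasible centers*. This paper is about why that restriction costs so little.

**The Clustering Problem** In k–Median we choose $k$ centers so as to minimize the total distance from the data points to their nearest centers. The *sampling theorem* [11, Theorem 4] concerns an instance with an optimal solution in which each cluster has at least a fraction $p$ of the points. It says that if we draw $\frac8p\log\frac{2k}\delta$ points independently and uniformly, then with probability at least $1-\delta$ some $k$ of them cost at most three times the optimum.

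We take this as the main theorem of [11], since it is the one approximation guarantee proved there. Theorems 2 and 3 of that paper concern the choice of a facility cost. Its Theorem 1, on STREAM, is attributed to [6] and stated without proof.

**Overview of Results** Section 2 fixes notation, and Section 3.1 proves the sampling theorem in full.

The original proof has two probabilistic stages. A Chernoff bound and a union bound first show that every cluster receives many sample points. Conditioned on this, Markov's inequality and a second union bound show that in each cluster one of these points is near the center. Our proof never counts sample points. It asks only that the sample meet the nearer half of each cluster, an event whose probability can be written down directly.

Section 3.2 draws two consequences under the same assumption on cluster sizes. The factor 3 improves to $15/7$ at the original sample size. Also, the same factors hold for the sum of squared Euclidean distances (SSQ), which is the objective measured in the experiments of [11].

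Section 4 treats [11, Theorem 1], which gives STREAM the ratio $5c$ when its subroutine is a $c$-approximation. That statement cannot be proved as printed, because it is false for large $c$. For metric costs and unrestricted centers, we give the standard short proof of the bound $c^2+2c$ and a four-point example that attains it.

**Related Work** The closest earlier work is [11]; see also the journal paper [5]. We know of no published proof of the sampling theorem as short as the one below. Its ingredients are standard, however, and what we claim is a shorter route to this theorem, not a new technique.

The final use of the triangle inequality is already in [11]. Aggarwal, Deshpande and Kannan [1] and Hsu and Telgarsky [7] analyze adaptive sampling through the *core* of a cluster, a ball whose radius is a multiple of the average radius. They show that the core is large and consists of good centers, and this would also give a proof without Chernoff bounds. We select points by rank, so that our set is large by definition. Ene, Im and Moseley [4] bound the chance that a sample misses a prescribed number of nearest points in their analysis of a MapReduce algorithm. The estimate for hitting a large set is folklore (see [3, Claim 1]). The use of the centroid identity in sampling arguments goes back at least to Inaba, Katoh and Imai [9].

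Meyerson, O'Callaghan and Plotkin [10], Huang, Jiang and Lou [8], and Carmel and Krauthgamer [2] also study uniform samples of data with large clusters. Their task is harder than ours, because the cost too must be evaluated on the sample. No result from any of these papers is assumed below.

## 2 Preliminaries

A data set $N$ is a finite multiset of $n$ points in a metric space $(M,d)$. Copies of a point count as separate elements, so integer weights are included. For $C\subseteq M$ we write $d(x,C)=\min_{y\in C}d(x,y)$.

**Definition 1 (k–Median Cost)** *The cost of a finite set of centers $C$ on $N$ is*
$$\mathrm{cost}(N,C)=\sum_{x\in N}d(x,C).$$
*For $S\subseteq M$, let $\mathrm{OPT}_S(N)$ be the infimum of this cost over nonempty sets $C\subseteq S$ of at most $k$ points. We abbreviate $\mathrm{OPT}_M(N)$ to $\mathrm{OPT}(N)$.*

This is the objective of [11, Definition 1], where it is called SSQ although the distances are not squared. We keep the name SSQ for the cost obtained by putting $\|x-y\|_2^2$ in place of $d(x,y)$. The conclusion of the sampling theorem is $\mathrm{OPT}_S(N)\le 3\,\mathrm{OPT}_N(N)$, where $S$ is the sample.

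## 3 Sampling Feasible Centers

### 3.1 The Sampling Theorem

Let $0<p\le1$ and $0<\delta<1$. Fix a partition of $N$ into clusters $C_1,\dots,C_k$ of sizes $n_i\ge pn$, and fix centers $c_1,\dots,c_k\in M$. Put
$$W_i=\sum_{x\in C_i}d(x,c_i),\qquad W=\sum_{i=1}^kW_i .$$
Let $S$ consist of $m$ independent uniform draws from $N$.

**Theorem 1** *If $n_i\ge pn$ for all $i$ and $m\ge\frac2p\ln\frac k\delta$, then $\mathrm{OPT}_S(N)\le3W$ with probability at least $1-\delta$.*

**Proof:** Let $H_i$ consist of the $\lceil n_i/2\rceil$ points of $C_i$ nearest to $c_i$, with ties broken arbitrarily. Each draw lands in $H_i$ with probability at least $p/2$, so $S$ misses some $H_i$ with probability at most $k(1-p/2)^m\le ke^{-pm/2}\le\delta$. Otherwise, choose $s_i\in S\cap H_i$ for each $i$. At least half the points of $C_i$, namely $s_i$ and those outside $H_i$, lie at distance $d(c_i,s_i)$ or more from $c_i$. Hence $n_i\,d(c_i,s_i)\le2W_i$. By the triangle inequality,
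$$\sum_{x\in C_i}d(x,s_i)\le W_i+n_i\,d(c_i,s_i),\tag{1}$$
which is at most $3W_i$. Summing over $i$ shows that $\{s_1,\dots,s_k\}$ has cost at most $3W$. $\square$

When the $c_i$ are optimal medians from $N$ and the $C_i$ are their clusters, we have $W=\mathrm{OPT}_N(N)$. Since $\frac8p\log\frac{2k}\delta\ge\frac2p\ln\frac k\delta$ for both the natural and the binary logarithm, this proves the sampling theorem at full strength.

The proof in [11] closes by saying that each assignment distance at most triples. That is not so for a point located at $c_i$. It is the total over a cluster that at most triples, as (1) shows.

### 3.2 Other Ratios and Squared Distances

The rest of the paper is not needed for Theorem 1. We first record what the same proof gives when one half is replaced by another fraction.

**Theorem 2** *Suppose $n_i\ge pn$ for all $i$, and let $0<\epsilon<1$. Then*
$$\Pr\Big[\mathrm{OPT}_S(N)>\Big(1+\frac1{1-\epsilon}\Big)W\Big]\le k(1-\epsilon p)^m .$$
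*The same bound holds in Euclidean space when all costs are measured by SSQ.*

**Proof:** Let $H_i$ consist of the $\lceil\epsilon n_i\rceil$ points of $C_i$ nearest to $c_i$. The sample misses some $H_i$ with probability at most $k(1-\epsilon p)^m$. For $s_i\in H_i$, at least $n_i-\lceil\epsilon n_i\rceil+1\ge(1-\epsilon)n_i$ points of $C_i$ are no closer to $c_i$ than $s_i$ is. Thus $n_i\,d(c_i,s_i)\le W_i/(1-\epsilon)$, and (1) gives the bound.

For SSQ, let $\mu_i$ be the mean of $C_i$. Since $\sum_{x\in C_i}(x-\mu_i)=0$, every point $s$ satisfies
$$\sum_{x\in C_i}\|x-s\|^2=\sum_{x\in C_i}\|x-\mu_i\|^2+n_i\|\mu_i-s\|^2 .$$
Replacing $c_i$ by $\mu_i$ therefore does not increase $W_i$, and it makes (1) an equality. The triangle inequality was used only in (1), so the argument applies unchanged to these centers. $\square$

For example, take $\epsilon=1/8$ and the sample size of [11]. With probability at least $1-\delta/2$, the sample then contains centers of cost at most $\frac{15}7W$, for either objective.

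For a single cluster the short argument loses nothing.

**Claim 1** *For $k=p=1$ and any $m$ and $\epsilon$, the bound $(1-\epsilon)^m$ of Theorem 2 is the best possible over all metric spaces.*

**Proof:** Fix a rational $q$ with $\epsilon<q<1$, and take $n$ such that $qn$ is an integer. In a star with unit edges, place $qn$ points at the hub $c_1$ and one point on each of $(1-q)n$ leaves. Then $W=(1-q)n$. With probability $(1-q)^m$ the sample contains only leaves. A leaf has cost
$$qn+2\big((1-q)n-1\big)=\Big(1+\frac1{1-q}\Big)W-2,$$
which exceeds $(1+\frac1{1-\epsilon})W$ for large $n$. Now let $q$ decrease to $\epsilon$. $\square$

## 4 Clustering Streams

We turn to the guarantee quoted in [11, Theorem 1]. Let $X=X_1\cup\dots\cup X_r$ be the union of the chunks read so far. Apart from a step that merges duplicate points and changes no cost, the current output is computed as follows.

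**Algorithm STREAM** [11]

1. Run the subroutine on each chunk $X_j$. For $x\in X_j$, let $x'$ be the nearest of the centers returned.
2. Run the subroutine on the multiset $X'=\{x':x\in X\}$, and output the result.

For a $c$-approximate subroutine, [11] states the ratio $5c$ for a metric on real space, and $10c$ in general.

### 4.1 The Exact Ratio

The upper bound below is essentially the argument of Guha et al. [6]. We include it for comparison with the matching example.

**Theorem 3** *Let $c\ge1$. In a metric space $M$, suppose the subroutine returns, on each input $Y$, at most $k$ centers in $M$ of cost at most $c\,\mathrm{OPT}(Y)$. Then the output of STREAM has cost at most $(c^2+2c)\,\mathrm{OPT}(X)$ on $X$. For every $c$, some such subroutine attains this ratio with $k=1$ in $\mathbb R^4$ under the $\ell_1$ norm.*

**Proof:** Let $A=\sum_{x\in X}d(x,x')$. Centers for $X$ can be used on each chunk, so $A\le c\sum_j\mathrm{OPT}(X_j)\le c\,\mathrm{OPT}(X)$. By the triangle inequality, the costs of any set of centers on $X$ and on $X'$ differ by at most $A$. The output $C$ therefore satisfies
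$$\mathrm{cost}(X,C)\le A+c\,\mathrm{OPT}(X')\le A+c\big(A+\mathrm{OPT}(X)\big)\le(c^2+2c)\,\mathrm{OPT}(X).$$

For the example, put $t=(c+1)/2$ and take the chunks $\{e_1,e_2\}$ and $\{e_3,e_4\}$ of standard basis vectors. Each chunk has optimum 2. The subroutine may return $u=t(e_1+e_2)$ and $v=t(e_3+e_4)$, since each costs $2(2t-1)=2c$ on its chunk.

Now $X'=\{u,u,v,v\}$ has optimum $2\|u-v\|_1=8t$. The point $z=t(u+v)$ lies at distance $2tc$ from both $u$ and $v$. It thus costs $8tc$ on $X'$ and may be returned. Its distance from each $e_j$ is $4t^2-1=c^2+2c$, whereas the origin is at distance 1 from each $e_j$. $\square$

With unrestricted centers, then, the ratio $5c$ is valid for all metrics on real space exactly when $c\le3$. The ratio $10c$ is valid for all metrics exactly when $c\le8$.

Suppose instead that the subroutine is $c$-approximate only relative to centers chosen from its input. Moving each center to its nearest input point at most doubles every assignment distance, so $\mathrm{OPT}_Y(Y)\le2\,\mathrm{OPT}(Y)$. Theorem 3 then applies with $2c$ and gives the ratio $4c^2+4c$. In both settings the qualitative conclusion of [11] stands: a constant-factor subroutine makes STREAM a constant-factor algorithm.

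### 4.2 Euclidean Data

One might try to recover a bound linear in $c$ by requiring Euclidean distance, or SSQ, or centers taken from the data. One example rules out all of these.

**Claim 2** *On the real line with $k=1$, the worst-case ratio of STREAM over $c$-approximate subroutines, for $c>1$, is at least $c^2$ for distances and at least $\frac12((c-1)^2+1)$ for SSQ. This holds whether or not centers must be input points.*

**Proof:** Fix $t>1$ and a large integer $L$. Let $X_1$ contain $L$ copies each of $1$ and $-1$, and one copy of $t$. Let $X_2=-X_1$ and $X_3=\{t^2\}$. Let the subroutine return $t$, $-t$ and $t^2$ on these chunks. Then $X'$ has $w=2L+1$ copies each of $t$ and $-t$, and one copy of $t^2$. Let the subroutine return $t^2$ on $X'$, and let it be exact on all other inputs. Each of the four answers belongs to its input.

The table lists the costs. The lower bounds on the optimum count only the repeated points, and hold for every center on the line.

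| Quantity | Distances | SSQ |
|---|---|---|
| Returned center on $X_1$ or $X_2$ | $2Lt$ | $2L(t^2+1)$ |
| Optimum of $X_1$ or $X_2$ | $\ge2L$ | $\ge2L$ |
| Center $t^2$ on $X'$ | $2wt^2$ | $2wt^2(t^2+1)$ |
| Optimum of $X'$ | $\ge2wt$ | $\ge2wt^2$ |
| Center $t^2$ on $X$ | $\ge4Lt^2$ | $\ge4L(t^4+1)$ |
| Center $1$ on $X$ | $4L+O(t^2)$ | $8L+O(t^4)$ |

By the first four rows, the subroutine is $c$-approximate with $c=t$ for distances and $c=t^2+1$ for SSQ. The last two rows give the stated ratios as $L\to\infty$. $\square$

Both ratios exceed $10c$ once $c\ge22$. These examples concern what the approximation factor of a subroutine implies on its own. They do not show that LOCALSEARCH itself behaves this badly.
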